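# Tight Bounds for Policy Iteration in Wasserstein and Weighted $\ell_1$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations policy iteration needs to evaluate a policy in a robust Markov decision process whose uncertainty sets are transport balls. At fixed discount, the worst case over $S$ states is $\Theta(SM)$, where $M$ is the size of a hub representation of the transport cost. This gives $\Theta(S^2)$ iterations for weighted $\ell_1$ balls and $\Theta(S^3)$ for Wasserstein balls, where the previous bound was $O(S^4)$ for both. The cubic count exceeds the number of input coefficients. It is attained by 2-Wasserstein balls on the real line, whereas 1-Wasserstein balls on any tree need only $O(S^2\log S)$ iterations. Integer costs of $B$ bits give $O(SB)$ iterations, whatever the other data. With a bounded number of actions per state, a single-loop algorithm lowers the arithmetic cost of exact planning from $O(S^8)$ to $O(S^5)$ for weighted $\ell_1$ balls and to $O(S^6)$ for Wasserstein balls.

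## 1 Introduction

Policy iteration (Howard, 1960) solves a discounted Markov decision process (MDP) exactly by alternating between a linear system and a greedy update. At fixed discount, its iteration count has a bound independent of the numerical data (Ye, 2011). This bound can be taken linear in the number of state-action pairs (Scherrer, 2016), and hence linear in the number of input coefficients.

In a robust MDP (RMDP), an adversary picks each transition distribution from an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Evaluating one policy then means solving the adversary's MDP, whose actions are the vertices of these sets. There can be exponentially many vertices, so the classical bound says little.

Zhong and Ye (2026) show that, at fixed discount, the adversary's policy iteration on $S$ states stops after $O(S)$ iterations for $\ell_1$ and interval uncertainty. For weighted $\ell_1$ and Wasserstein uncertainty they obtain $O(S^4)$. These evaluation problems have only $O(S^2)$ coefficients, so the classical picture suggests a quadratic bound.

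> **Q1:** Can evaluating one policy take many more iterations than the input has coefficients?

The $\ell_1$, weighted $\ell_1$, and Wasserstein sets all consist of distributions reachable from a nominal one within a transport budget. They differ only in the cost of moving mass.

> **Q2:** Which properties of the transport cost control the number of iterations?

### 1.1 Our contributions

We measure a cost matrix by the size $M$ of a *hub representation*, which is a sparse min-plus factorization (Section 2.2). Weighted $\ell_1$ costs have $M=4S$, and every cost matrix has a representation with $M=S^2+S$. The following bounds are stated at fixed discount.

- **Upper bound.** Policy evaluation takes $O(SM)$ iterations. It also takes $O(SB)$ iterations if the costs are integers at most $2^B$ (Theorem 1). Neither bound depends on the rewards, nominal distributions, or budgets.

- **Matching lower bound.** The bound $O(SM)$ is tight throughout the range of $M$, and the combined bound $O(S\min\{M,B\})$ is tight up to a factor $\log S$ (Theorem 4). The worst case is $\Theta(S^2)$ for weighted $\ell_1$ balls and $\Theta(S^3)$ for Wasserstein balls. The answer to Q1 is therefore yes.

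- **Faster exact planning.** We determine the worst-case number of linear systems solved by nested robust policy iteration (Corollary 6). We then give a single-loop algorithm that solves $O(AM)$ linear systems, where $A$ is the number of state-action pairs (Theorem 7).

Table 1 collects the bounds for particular models.

### 1.2 Related work

**Policy iteration for RMDPs.** Asadi et al. (2026a,b) prove strong polynomiality at fixed discount for $\ell_\infty$ and $\ell_1$ uncertainty. The closest work is Zhong and Ye (2026). We analyze their algorithm and use their method of counting the dyadic scales of an error bound. Their Wasserstein count ranges over pairs of entries of a transport plan. Our new step uses convexity of the dual function to replace such a product of counts by a sum. We know of no earlier lower bound of quadratic order for weighted $\ell_1$ evaluation, or of cubic order for Wasserstein evaluation, at fixed discount.

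**Discount as input.** When the discount varies, policy iteration can be exponential already for MDPs (Hollanders et al., 2012). Suilen and Pérez (2026) solve polyhedral state-action rectangular RMDPs in polynomial bit time by a different algorithm. That result does not give an operation count independent of bit length.

**Tools.** Hub representations are the 2-hop labels of Cohen et al. (2003). Our lower bound uses the interpretation of policy iteration as Newton's method (Puterman and Brumelle, 1979), together with the familiar device of geometrically spaced pieces. The single-loop algorithm updates both players at once, as in Pollatschek and Avi-Itzhak (1969). For MDPs, Graur et al. (2026) also combine exact evaluations with approximate solution.

**Notation.** Norms without a subscript are maximum norms, and $x^\pm=\max\{\pm x,0\}$. The *scale* of $g>0$ is $\lfloor\log_2g\rfloor$. For $\mathcal G\subseteq\mathbb R$, we write $\nu(\mathcal G)$ for the number of distinct scales of its positive elements.

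## 2 Preliminaries

### 2.1 RMDPs with transport uncertainty

A *cost matrix* is a nonnegative $S\times S$ matrix $C$ with zero diagonal. With a nominal distribution $\bar p$ and a budget $\rho\ge0$, it defines the *transport ball*
$$
\mathcal U=\{\Pi^\top\mathbf 1:\ \Pi\ge0,\ \Pi\mathbf 1=\bar p,\ \langle C,\Pi\rangle\le\rho\}.
$$
An RMDP has a discount $\gamma\in[0,1)$ and, for each state-action pair, a reward $r_{sa}$ and a transport ball $\mathcal U_{sa}$. Its Bellman operators are
$$
\mathscr T_{sa}(v)=r_{sa}+\gamma\min_{p\in\mathcal U_{sa}}p^\top v,\qquad [\mathscr T(v)]_s=\max_a\mathscr T_{sa}(v).
$$
The optimal value $v^\star$ is the fixed point of $\mathscr T$. For a deterministic policy $\pi$, we abbreviate $r_s=r_{s,\pi(s)}$ and $\mathcal U_s=\mathcal U_{s,\pi(s)}$. Its value $v^\pi$ solves $v_s=\mathscr T_{s,\pi(s)}(v)$ for all $s$.

**Algorithm 1 (Policy evaluation; Algorithm 2 of Zhong and Ye, 2026).** Start from distributions $p_s^0\in\mathcal U_s$. For $t=0,1,\ldots$:

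1. Solve $u^t=r+\gamma P^tu^t$, where $P^t$ has rows $p_s^t$.
2. For each $s$, choose $p_s^{t+1}$ minimizing $p^\top u^t$ over $\mathcal U_s$.
3. Stop if $r+\gamma P^{t+1}u^t=u^t$.

The algorithm stops exactly when $u^t=v^\pi$. Define $E_t=\|u^t-v^\pi\|$ and
$$
\operatorname{gap}_{\mathcal U}(p;v)=p^\top v-\min_{p'\in\mathcal U}p'^\top v .
$$
The vector $(I-\gamma P^t)(u^t-v^\pi)$ has entries $\gamma\operatorname{gap}_{\mathcal U_s}(p_s^t;v^\pi)\ge0$. Expanding the inverse gives
$$
\gamma\operatorname{gap}_{\mathcal U_s}(p_s^t;v^\pi)\le u_s^t-v_s^\pi\le\frac{\gamma}{1-\gamma}\max_{s'}\operatorname{gap}_{\mathcal U_{s'}}(p_{s'}^t;v^\pi).\tag{1}
$$
The usual improvement inequality $u_s^{t+1}\le\mathscr T_{s,\pi(s)}(u^t)$ then gives
$$
E_{t+1}\le\gamma E_t.\tag{2}
$$

### 2.2 Hub representations and examples

A *hub representation* of $C$ consists of a finite set of hubs $h$ and numbers $X_{ih},Y_{hj}\in[0,\infty]$ such that
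$$
C_{ij}=\min_h\,(X_{ih}+Y_{hj}).
$$
Its *size* $M$ is the total number of finite entries of $X$ and $Y$. We discard any hub that lacks a finite entry in either matrix.

**Example 1 (Wasserstein uncertainty).** An $\ell$-Wasserstein ball has $C_{ij}=d(i,j)^\ell$ for a metric $d$. Every cost matrix has the *trivial representation*: one hub per state, $X_{ii}=0$, all other entries of $X$ infinite, and $Y=C$. Its size is $S^2+S$.

**Example 2 (Weighted $\ell_1$ uncertainty).** The set of distributions with $\sum_iw_i|p_i-\bar p_i|\le\rho$ is the transport ball with $C_{ij}=w_i+w_j$ for $i\ne j$ (Zhong and Ye, 2026, Section 5.2). Give each state a private hub at cost zero, and add a central hub $*$ with $X_{i*}=Y_{*i}=w_i$. The size is $4S$.

**Example 3 (Graph metrics; Gavoille et al., 2004).** Let $C$ be the shortest-path metric of a weighted graph on the states. Recursively split the graph by balanced vertex separators. Connect each state, at its graph distance, to the separator vertices of every piece containing it. A shortest path meets the separator of the smallest piece containing that path, so this is a hub representation. Centroids give $M=O(S\log S)$ for trees. The separators of Lipton and Tarjan (1979) give $M=O(S^{3/2})$ for planar graphs.

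### 2.3 Duality

A *route* is a triple $e=(i,h,j)$ with finite cost $C_e=X_{ih}+Y_{hj}$. Let $\mathcal R_i$ be the set of routes starting at $i$, and write $v_e=v_j$. A *plan* is a vector $x\ge0$ on routes with $\sum_{e\in\mathcal R_i}x_e=\bar p_i$ and *slack* $\xi=\rho-\sum_eC_ex_e\ge0$. The endpoint distributions of plans form exactly $\mathcal U$. Set
$$
\psi_i(\lambda)=\min_{e\in\mathcal R_i}(v_e+\lambda C_e),\qquad D(\lambda)=\sum_i\bar p_i\psi_i(\lambda)-\lambda\rho .
$$
By LP duality, $\min_{p\in\mathcal U}p^\top v=\max_{\lambda\ge0}D(\lambda)$. We call a maximizer $\lambda$ a *multiplier* of $v$. Its *reduced costs* are
$$
f_e=v_e+\lambda C_e-\psi_i(\lambda)\ge0,\qquad e\in\mathcal R_i.
$$
Every plan with endpoint distribution $p$ satisfies
$$
\operatorname{gap}_{\mathcal U}(p;v)=\sum_ef_ex_e+\lambda\xi.\tag{3}
$$
A plan and a number $\lambda\ge0$ are both optimal exactly when $\lambda\xi=0$ and every used route from $i$ attains $\psi_i(\lambda)$.

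## 3 An upper bound for policy evaluation

Define
$$
K_\gamma=\min\{k\ge1:\gamma^k\le(1-\gamma)/80\}=O\Bigl(\tfrac1{1-\gamma}\log\tfrac2{1-\gamma}\Bigr).
$$

**Theorem 1 (Iteration bound).** The following bounds hold for every deterministic policy, every initialization, and every choice of minimizers in Algorithm 1. The cost matrices may differ between states.

1. If each cost matrix has a hub representation of size at most $M$, there are at most $22SMK_\gamma+2$ iterations.
2. If all costs are integers at most $2^B$, where $B\ge1$, there are $O(SBK_\gamma)$ iterations.

*Proof sketch.* A greedy plan can use a route whose reduced cost is far larger than the current error, because that route frees budget for another one. The loss is a price times an amount of budget. Each factor has $O(M)$ scales, so their product could have $M^2$. However, the dual function acts as a monotone supply curve between the two factors, which leaves only $O(M)$ relevant products. Sections 3.1–3.3 give the details. ∎

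### 3.1 Two bounds on scales

For $v\in\mathbb R^S$ and an integer $K\ge2$, let
$$
\mathcal L_K(v)=\{\alpha^\top v/d:\ \alpha\in\mathbb Z^S,\ \|\alpha\|_1\le K,\ d\in\{1,\ldots,K\}\}.
$$
Part (i) below is due to Zhong and Ye (2026). Part (ii) follows an argument of Goemans reported by Radzik (1998); see also Asadi et al. (2026a, Lemma 8).

**Lemma 2 (Counting scales).** (i) The pairwise differences of $n$ real numbers have at most $2n$ scales. (ii) $\nu(\mathcal L_K(v))=O(S\log K)$.

*Proof.* (i) Let $N_k$ be the largest size of a subset with pairwise distances at least $2^k$. Suppose $|x-y|$ has scale $k$. A set counted by $N_{k+2}$ has at most one point at distance less than $2^k$ from $\{x,y\}$. Removing any such point and adding $x,y$ shows that $N_k\ge N_{k+2}+1$. Since $N_k$ is nonincreasing and lies in $[1,n]$, fewer than $n$ scales of each parity occur.

(ii) Taking every other scale gives $N\ge\nu(\mathcal L_K(v))/2$ positive numbers $\alpha_i^\top v/d_i$, each at least twice the next. A multiple of $v$ therefore satisfies
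$$
(d_{i+1}\alpha_i-2d_i\alpha_{i+1})^\top x\ge0\quad(i<N),\qquad \alpha_N^\top x\ge1.
$$
A minimal face of this polyhedron contains a point determined by a nonsingular square subsystem, with its other coordinates zero. Each row, including its right-hand side, is integral with $\ell_1$ norm at most $4K^2$. Cramer's rule gives $\|x\|\le(4K^2)^S$ at this point. Thus
$$
2^{N-1}/K\le\alpha_1^\top x/d_1\le K(4K^2)^S,
$$
and $N=O(S\log K)$. ∎

### 3.2 The scales of a transport ball

**Lemma 3 (Error bound for one ball).** Fix a transport ball $\mathcal U$ and $v\in\mathbb R^S$. There is a set $\mathcal G$ with the following property. Whenever $0\le u-v\le E\mathbf 1$ and $p$ minimizes $p^\top u$ over $\mathcal U$, some $g\in\mathcal G$ satisfies
$$
\operatorname{gap}_{\mathcal U}(p;v)\le5g,\qquad 0\le g\le4E.\tag{4}
$$
If $C$ has a hub representation of size $M$, one can take $\nu(\mathcal G)\le22M$. If its entries are integers at most $2^B$, one can instead take $\mathcal G=\mathcal L_K(v)$ with $K=4^{B+1}$.

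*Proof.* Let $\lambda$ be the least multiplier of $v$, with reduced costs $f_e$.

**Step 1. Moving the multiplier.** Fix a direction $\sigma\in\{+1,-1\}$, allowing $\sigma=-1$ only if $\lambda>0$. For each $i$, choose a route $e_i$ attaining $\psi_i(\lambda+\sigma\theta)$ for all small $\theta\ge0$. For $e\in\mathcal R_i$ and $\theta\ge0$, define
$$
c_e=\sigma(C_e-C_{e_i}),\qquad
b=\sigma\Bigl(\rho-\sum_i\bar p_iC_{e_i}\Bigr),\qquad
\Gamma_i(\theta)=\max_{e\in\mathcal R_i}(-f_e-\theta c_e).
$$
Since $f_{e_i}=c_{e_i}=0$, we have $\Gamma_i\ge0$ and
$$
\psi_i(\lambda+\sigma\theta)=\psi_i(\lambda)+\sigma\theta C_{e_i}-\Gamma_i(\theta).
$$
Consequently,
$$
H(\theta):=D(\lambda)-D(\lambda+\sigma\theta)=b\theta+\sum_i\bar p_i\Gamma_i(\theta).\tag{5}
$$
Every $\Gamma_i$ vanishes for small $\theta$, so optimality of $\lambda$ gives $b\ge0$. We redefine $H(\theta)=\infty$ when $\lambda+\sigma\theta<0$. Then $H$ is convex and nonnegative with $H(0)=0$. Both $H$ and $\eta(\theta)=H(\theta)/\theta$ are nondecreasing.

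For each finite entry $X_{ih}$, let
$$
\Gamma_{ih}(\theta)=\max\Bigl\{0,\ \max_{e=(i,h,j)}(-f_e-\theta c_e)\Bigr\}\le\Gamma_i(\theta).
$$
The set $\mathcal P$ of *prices* consists of the positive breakpoints of these functions, together with $\lambda$ if $\sigma=-1$.

We claim that $|\mathcal P|\le M$. The inner maximum differs by an affine function of $\theta$ from
$$
-\min_j\bigl(v_j+(\lambda+\sigma\theta)Y_{hj}\bigr),
$$
where $j$ ranges over the finite entries $Y_{hj}$. This function does not depend on $i$ and has fewer breakpoints than terms. The inner maximum is convex and nonpositive at zero, so taking its positive part adds at most one positive breakpoint for each $(i,h)$. There are thus fewer than $M$ breakpoints in total, proving the claim.

**Step 2. Optimality at $u$.** Let $x$ be a plan with endpoint distribution $p$ and slack $\xi$. Write a multiplier of $u$ as $\hat\lambda=\lambda+\sigma\delta$ with $\delta\ge0$, taking $\sigma=+1$ if $\delta=0$. We use the objects of Step 1 for this direction.

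We have $\hat\lambda\xi=0$, and each used route $e\in\mathcal R_i$ minimizes $u_e+\hat\lambda C_e$. Since $0\le u-v\le E\mathbf 1$, it satisfies $v_e+\hat\lambda C_e\le\psi_i(\hat\lambda)+E$. Equivalently,
$$
f_e+\delta c_e+\Gamma_i(\delta)\le E.\tag{6}
$$
The definition of slack gives
$$
\sum_ec_ex_e=b-\sigma\xi.\tag{7}
$$
Average (6) with weights $x_e$, and use (3), (5), (7), and $-\sigma\delta\xi=\lambda\xi$. This yields $\operatorname{gap}_{\mathcal U}(p;v)+H(\delta)\le E$. Let $c$ be the largest $c_e^+$ over used routes. The last inequality and (6) imply
$$
H(\delta)\le E,\qquad \delta c\le E.\tag{8}
$$

Call a used route *heavy* if $f_e>4E$. Let $\bar f$ be the largest reduced cost of any other used route, or zero if there is none. By (3),
$$
\operatorname{gap}_{\mathcal U}(p;v)\le\bar f+Z,\qquad Z:=\sum_{e\text{ heavy}}f_ex_e+\lambda\xi.\tag{9}
$$
If $Z=0$, then $g=\bar f$ satisfies (4). We therefore assume $Z>0$. This forces $\delta>0$, by (6) and $\hat\lambda\xi=0$. If $\xi>0$, then $\hat\lambda=0$, so $\sigma=-1$ and $\delta=\lambda$. In all cases, (7) now gives
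$$
\sum_ec_e^-x_e+\xi\le\sum_ec_e^+x_e\le c.\tag{10}
$$

**Step 3. Finding a price.** Let $e=(i,h,j)$ be heavy. By (6), $-\delta c_e>3f_e/4$. Hence $c_e<0$ and $\theta_e:=f_e/|c_e|<2\delta$. The function
$$
\phi(\theta)=\Gamma_{ih}(\theta)+f_e+\theta c_e
$$
is nonnegative, with $\phi(\theta_e/2)\ge f_e/2$ and $\phi(\delta)\le E$. The point $\delta$ lies in the left half of $[\theta_e/2,2\delta]$. If $\phi$ were affine on this interval, we would have $\phi(\delta)\ge f_e/4>E$. Thus $\mathcal P$ meets $(\theta_e/2,2\delta)$.

If $\xi>0$, then $\lambda=\delta$ belongs to $\mathcal P$. So $Z>0$ ensures that $\mathcal P\cap(0,2\delta]$ is nonempty. Its largest element $\tau$ satisfies
$$
f_e\le2\tau|c_e|\ \text{ for every heavy }e,\qquad \lambda\le\tau\ \text{ if }\xi>0.\tag{11}
$$

**Step 4. Bounding the heavy part.** Inequalities (10) and (11) give $Z\le2\tau c$. We also have $Z\le H(4\tau)$. Indeed, if $\xi>0$, then $H(4\tau)=\infty$. Otherwise, every heavy route from $i$ satisfies
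$$
\Gamma_i(4\tau)\ge4\tau|c_e|-f_e\ge f_e,
$$
and (5) applies.

Let $\bar c=2^{\lfloor\log_2c\rfloor+1}$, which is defined because $Z>0$ implies $c>0$. Clip $\bar c$ to the interval $[\eta(\tau/2),\eta(4\tau)]$ by setting
$$
\kappa=\max\bigl\{\eta(\tau/2),\ \min\{\bar c,\eta(4\tau)\}\bigr\}.
$$
The two bounds on $Z$ give $Z\le4\tau\kappa$. By (8),
$$
\tau\eta(\tau/2)=2H(\tau/2)\le2E,\qquad \tau\bar c\le4\delta c\le4E.
$$
Hence $\tau\kappa\le4E$, and $g=\max\{\bar f,\tau\kappa\}$ satisfies (4).

**Step 5. Counting.** For $e=(i,h,j)$, we can write
$$
f_e=(v_j+\lambda Y_{hj})-(\psi_i(\lambda)-\lambda X_{ih}),\qquad
\sigma c_e=Y_{hj}-(C_{e_i}-X_{ih}).
$$
Each family consists of differences within a list of $M$ numbers. By Lemma 2(i), $\bar f$ has at most $2M$ possible scales, and $\bar c$ has at most $2M$ possible values for each direction.

Fix a direction. If $\kappa$ is an endpoint of its clipping interval, then $\tau\kappa$ is one of two numbers determined by $\tau\in\mathcal P$. This accounts for at most $2M$ scales. Otherwise,
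$$
\eta(\tau/2)<\kappa=\bar c<\eta(4\tau).
$$
These inequalities cannot hold with the same $\bar c$ at both $\tau$ and $\tau'\ge8\tau$, because $\eta(\tau'/2)\ge\eta(4\tau)$. Each value of $\bar c$ therefore contributes at most four scales of $\tau\kappa$. Over both directions, the total is at most
$$
2M+2(2M+8M)=22M.
$$

**Integer costs.** Use the trivial representation. When $Z>0$, take $g=\max\{\bar f,\tau c\}$ instead. This satisfies (4), since $Z\le2\tau c$ and $\tau c\le2E$.

Each of $\lambda$ and $\lambda+\sigma\tau$ is zero or a breakpoint of some $\psi_i$ on $\mathbb R$. Each therefore has the form $(v_j-v_k)/d$ for an integer $1\le d\le2^B$. Moreover, $c$ is an integer at most $2^B$, and every reduced cost has the form $v_j-v_k+\lambda(C_{ij}-C_{ik})$. Taking common denominators shows that $\bar f$ and $\tau c$ lie in $\mathcal L_K(v)$. ∎

### 3.3 Proof of Theorem 1

Continue the updates of Algorithm 1 after it stops. At iteration $t$, apply Lemma 3 at every state with $v=v^\pi$, $u=u^t$, and $E=E_t$. Let $g_t$ be the largest resulting number. By (1),
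$$
g_t\le4E_t,\qquad E_{t+1}\le\frac{5\gamma g_t}{1-\gamma}.
$$
Together with (2), this gives
$$
g_{t+K_\gamma}\le\frac{20\gamma^{K_\gamma}}{1-\gamma}g_t\le\frac{g_t}2.
$$
All $g_t$ lie in the union of the sets supplied by Lemma 3, which does not depend on $t$. If this union has $\mathsf G$ scales, one of $g_0,g_{K_\gamma},\ldots,g_{\mathsf GK_\gamma}$ is zero. The next iterate equals $v^\pi$, so there are at most $\mathsf GK_\gamma+2$ iterations.

In part 1, $\mathsf G\le22SM$. In part 2, all states use the same set $\mathcal L_K(v^\pi)$, so Lemma 2(ii) gives $\mathsf G=O(SB)$. ∎

## 4 Matching lower bounds

The preceding proof adds the scale counts of all states. This might appear wasteful when they share one cost matrix. However, each state multiplies the cost differences by its own multiplier. Widely separated multipliers force the algorithm to pass through the same cost matrix once per state.

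**Theorem 4 (Worst-case instances).** Fix a rational $\gamma\in(0,1)$, and let $S\ge6$. In each case below there is a rational RMDP with $S$ states, one action per state, and a common cost matrix. Started at the nominal distributions, Algorithm 1 takes the stated number of iterations for every choice of minimizers.

1. It takes $\Omega(S\min\{M,1+B/\log S\})$ iterations for 1-Wasserstein balls over an integer metric bounded by $2^B$ with a hub representation of size at most $M$. Here $8S\le M\le2S^2$ and $B\ge2$ are arbitrary integers.
2. It takes $\Omega(S^2)$ iterations for weighted $\ell_1$ balls with positive weights.
3. On integer points of the real line, it takes $\Omega(S^2)$ iterations for 1-Wasserstein balls and $\Omega(S^3)$ for 2-Wasserstein balls.

Zhong and Ye (2026) initialize with minimizers at the zero vector, and the nominal distributions are such minimizers. Taking $B$ large in part 1 gives $\Omega(SM)$.

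### 4.1 A construction from cost differences

Set $q=\lceil5S^3/\gamma^2\rceil$. For positive integers $n,m,k$, we distinguish four disjoint groups of states:

-  uncertain states $s_1,\ldots,s_n$;
-  price states $y_1,\ldots,y_n$;
-  sources $z_1,\ldots,z_m$;
-  outlets $o_0,\ldots,o_k$.

Any remaining states are *spare*.

**Lemma 5 (Repeating the cost differences).** Let $C$ be a rational cost matrix with positive off-diagonal entries, and put $R_l=C(y_l,o_0)$. Suppose that, for some $\omega>0$:

(a) For $1\le i\le m$ and $1\le j\le k$,
$$
\omega q^{(i-1)k+j-1}\le C(z_i,o_j)-C(z_i,o_0)\le3\omega q^{(i-1)k+j-1}.
$$

(b) $C(z_i,y_l)\ge C(z_i,o_k)$ for all $i,l$, and $R_l>\sum_iC(z_i,o_k)$ for all $l$.

(c) $C(y_l,o_j)\ge R_l$ for all $l,j$; $C(y_l,y_{l'})\ge R_l$ for $l'>l$; and $R_{l+1}\le qR_l$ for $l<n$.

Then some one-action RMDP with cost matrix $C$ forces Algorithm 1 to take more than $nmk$ iterations from the nominal distributions.

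*Proof.* **Construction.** Put $\lambda_l=q^{-(l-1)mk}$ and $V=R_1$. Define $v(o_j)=0$ and $v(y_l)=\lambda_lR_l$, and let $v$ equal $V$ elsewhere. By (c),
$$
V=v(y_1)\ge\cdots\ge v(y_n)>0.
$$

At $s_l$, the nominal distribution is uniform on $\{z_1,\ldots,z_m,y_l\}$ and the budget is $R_l/(m+1)$. Call this ball $\mathcal U_l$. The reward is $V-\gamma\min_{p\in\mathcal U_l}p^\top v$.

All other budgets are zero, so the other transitions are fixed. Outlet $o_j$ moves to a uniformly random uncertain state with probability $1-j/k$, and to $o_k$ otherwise. Its reward is $-\gamma(1-j/k)V$. Every remaining state $x$ is absorbing with reward $(1-\gamma)v(x)$.

These choices make $v$ the robust value. By (1), every iterate satisfies $u^t\ge v\ge0$, with $u^t=v$ on absorbing states. Moreover,
$$
u^t(o_j)=\gamma(1-j/k)\varepsilon_t,\qquad
\varepsilon_t:=\frac1n\sum_l\bigl(u^t(s_l)-V\bigr).\tag{12}
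$$
For $1\le j\le k$, define
$$
\beta(l,i,j)=\lambda_l\omega q^{(i-1)k+j-1}.
$$

**The loss from avoiding cheap outlets.** We first show that $\lambda_l$ is a multiplier of $v$ for $\mathcal U_l$. For every state $x$,
$$
v(x)+\lambda_lC(y_l,x)\ge v(y_l).\tag{13}
$$
For outlets and later price states, this follows from (c). For all other states, $v(x)\ge v(y_l)$. Equality holds at $y_l$ and $o_0$.

For every state $x$ that is not an outlet, (b) gives
$$
v(x)+\lambda_lC(z_i,x)\ge\lambda_lC(z_i,o_k).\tag{14}
$$
Here we use the cost inequality if $x$ is a price state, and $V>C(z_i,o_k)$ with $\lambda_l\le1$ otherwise. By (a), the minimum in row $z_i$ is therefore attained at $o_0$.

Send all source mass to $o_0$. Also send a fraction $1-\sum_iC(z_i,o_0)/R_l$ of the mass at $y_l$ there, leaving the rest in place. This plan exhausts the budget and uses only row minimizers, so $\lambda_l$ is a multiplier.

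Now consider a plan that sends nothing from $z_i$ to $o_0,\ldots,o_{j-1}$. By (a) and (14), all its routes from $z_i$ have reduced cost at least $\beta(l,i,j)$. By (3), its distribution satisfies
$$
\operatorname{gap}_{\mathcal U_l}(p;v)\ge\frac{\beta(l,i,j)}{m+1}.\tag{15}
$$

**The greedy update.** Take a plan for the distribution selected at $s_l$ in iteration $t$, and a multiplier $\hat\lambda$ of $u^t$ for $\mathcal U_l$. We claim that $\hat\lambda\le\lambda_l$.

Otherwise, the budget is exhausted. By (13) and $u^t(y_l)=v(y_l)$, staying is the unique minimizer in row $y_l$. Since $u^t(o_k)=0\le u^t(x)$ for all $x$, no route used from $z_i$ costs more than $C(z_i,o_k)$. By (b), the total cost is then below the budget, a contradiction.

Suppose that $\gamma\varepsilon_t/k>3\beta(l,i,j)$. For every $j'<j$, (12) and (a) give
$$
u^t(o_{j'})-u^t(o_j)>3\beta(l,i,j)\ge\hat\lambda\bigl(C(z_i,o_j)-C(z_i,o_{j'})\bigr).
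$$
The selected plan thus sends nothing from $z_i$ to $o_0,\ldots,o_{j-1}$. Combining (15) and (1) proves
$$
\frac{\gamma\varepsilon_t}{k}>3\beta(l,i,j)\quad\Longrightarrow\quad
\varepsilon_{t+1}\ge\frac{\gamma\,\beta(l,i,j)}{n(m+1)}.\tag{16}
$$

**Counting iterations.** In decreasing order, the numbers $\beta(l,i,j)$ form a sequence $\beta_0,\ldots,\beta_{nmk-1}$ with $\beta_t=q\beta_{t+1}$. We claim that
$$
\varepsilon_t\ge\frac{\gamma\beta_t}{n(m+1)}>0,\qquad 0\le t<nmk.
$$
The plan that moves no mass uses no outlet, so (15) and (1) prove the case $t=0$. Since $\gamma^2q>3nk(m+1)$, the claim at $t$ gives $\gamma\varepsilon_t/k>3\beta_{t+1}$. Implication (16) completes the induction. None of these $nmk$ iterates equals $v$. ∎

### 4.2 Proof of Theorem 4

Take $n=\lfloor(S-2)/4\rfloor$. Every choice $m,k\le n$ leaves at least one spare state. It remains to supply costs satisfying Lemma 5.

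**General metrics.** Let $N=q^{mk-1}$. Give each price state weight $2mN$ and every other state weight $N$. Define the distance between distinct states to be the sum of their weights, except for the symmetric distances
$$
d(z_i,o_0)=N,\qquad d(z_i,o_j)=N+q^{(i-1)k+j-1}\quad(j\ge1).
$$
Distances between non-price states lie in $[N,2N]$. Each price state is at distance $(2m+1)N$ from all non-price states and $4mN$ from the other price states. Thus $d$ is a metric. Conditions (a)–(c) hold with $\omega=1$ and $R_l=(2m+1)N$.

The exceptional distances are at most the corresponding sums of weights. Adding them to the private hubs of Example 2 gives a representation of size $4S+2m(k+1)\le4S+4mk$. The largest distance is at most $4mN\le4q^{2(mk-1)}$. The required bounds therefore hold whenever
$$
mk\le J:=\left\lfloor\min\left\{n^2,\ \frac M8,\ 1+\frac{B-2}{2\log_2q}\right\}\right\rfloor .
$$
Choose $k=\min\{J,n\}$ and $m=\lfloor J/k\rfloor$. Then $m\le n$ and $J/2\le mk\le J$. Since $\log q=O(\log S)$, part 1 follows.

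**Weighted $\ell_1$ balls.** Take $m=1$ and $k=n$. Set $w(o_j)=1+q^{j-1}$ for $j\ge1$ and $w(y_l)=2+q^{k-1}$. All other weights are one. Then
$$
C(z_1,o_j)-C(z_1,o_0)=q^{j-1},\qquad R_l=3+q^{k-1}>C(z_1,o_k).
$$
The remaining conditions follow from $w(y_l)\ge w(o_j)\ge w(o_0)$. Lemma 5 gives more than $n^2$ iterations.

**The real line.** Take $k=n$ and place the states at
$$
o_0=0,\qquad o_j=q^{j-1}\ (j\ge1),\qquad z_i=-q^{ik},\qquad y_l=-3^l m q^{mk}.
$$
Put the other states at distinct unused integers.

For the cost $|x-x'|$, take $m=1$, so that (a) holds with $\omega=1$. For the cost $|x-x'|^2$, take $m=n$. Then
$$
C(z_i,o_j)-C(z_i,o_0)=q^{j-1}(2q^{ik}+q^{j-1}),
$$
which gives (a) with $\omega=q^k$.

In both cases, (b) follows from
$$
|z_i-o_k|\le2q^{mk}\le|z_i-y_l|,\qquad |y_l|\ge3mq^{mk}.
$$
Condition (c) follows because outlets are nonnegative, $|y_{l'}-y_l|\ge2|y_l|$ for $l'>l$, and $R_{l+1}\le9R_l$. Lemma 5 gives more than $n^2$ and $n^3$ iterations, respectively. ∎

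## 5 Applications

Theorems 1 and 4, applied to Examples 1–3, give the following bounds.

| Uncertainty | Upper bound | Lower bound |
|---|---|---|
| Weighted $\ell_1$ | $O(S^2)$ | $\Omega(S^2)$ |
| 1-Wasserstein on the line or a tree | $O(S^2\log S)$ | $\Omega(S^2)$ |
| 1-Wasserstein on a planar graph | $O(S^{5/2})$ | $\Omega(S^2)$ |
| 2-Wasserstein on the line | $O(S^3)$ | $\Omega(S^3)$ |
| 1-Wasserstein over a general metric | $O(S^3)$ | $\Omega(S^3)$ |
| Integer costs bounded by a polynomial in $S$ | $O(S\log S)$ | $\Omega(S)$ |

*Table 1. Worst-case iteration counts of Algorithm 1 at fixed $\gamma\in(0,1)$. The previous upper bound for weighted $\ell_1$ and Wasserstein balls was $O(S^4)$.*

For arithmetic bounds, we assume rational data and a common cost matrix in the Wasserstein case. We use the minimization routines of Zhong and Ye (2026, Section 5.2). For either model, they compute minimizers for $S$ balls in $O(S^2\log(2+S))$ operations and for all $A$ balls in $O(AS\log(2+S))$ operations. The returned distributions have bit length polynomial in the input length, independently of the objective vector. Intermediate numbers have bit length polynomial in the lengths of the input and that vector.

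### 5.1 Nested robust policy iteration

The nested algorithm evaluates its current policy by a fresh run of Algorithm 1. It then switches to actions maximizing $\mathscr T_{sa}(v^\pi)$ and repeats until $v^\pi=v^\star$. At fixed discount, it performs $O(A-S+1)$ evaluations (Zhong and Ye, 2026, Section 3.1).

**Corollary 6 (Complexity of the nested algorithm).** Fix a rational $\gamma\in(0,1)$. In the worst case, the nested algorithm solves $\Theta((A-S+1)S^2)$ linear systems for weighted $\ell_1$ RMDPs and $\Theta((A-S+1)S^3)$ for Wasserstein RMDPs. The respective arithmetic costs are
$$
O\bigl((A-S+1)[S^5+AS\log(2+S)]\bigr),\qquad
O\bigl((A-S+1)[S^6+AS\log(2+S)]\bigr).
$$

*Proof.* The upper bounds follow from Theorem 1, since each inner iteration costs $O(S^3)$.

For the lower bounds, put $J=A-S$ and choose an integer $Q>(J+1)/\gamma$. Give a spare state in Lemma 5 actions $a=0,\ldots,J$, all with budget zero. Action $a$ stays with probability $\mu_a=a/(J+1)$ and otherwise moves to $z_1$.

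Let $V'=V+1/(1-\gamma)$. Choose the rewards so that action $a$ has one-step value $V'-Q^{-a}+\gamma\mu_ax$ when the spare state has value $V'+x$. Its policy value is then $V'+x_a$, where
$$
x_a=-\frac{Q^{-a}}{1-\gamma\mu_a}\in\Bigl[-\frac1{1-\gamma},-Q^{-a}\Bigr].
$$
At $x_a$, action $a+1$ strictly beats every later action, because $\gamma Q^{-a}/(J+1)>Q^{-a-1}$. Also, $x_J\ge-(J+1)Q^{-J}>x_a$ for $a<J$. Starting from action $0$, the algorithm therefore evaluates at least $J+1$ policies.

The spare state always has value at least $V$, which is all that the proof of Lemma 5 requires of it. Every evaluation from the nominal distributions takes more than $nmk$ iterations. ∎

### 5.2 A single-loop algorithm

The nested algorithm passes through the scales of each intermediate value $v^\pi$. The following algorithm needs only the scales of $v^\star$.

**Algorithm 2 (Single-loop policy iteration).** Start from $w^0=0$. For $t=0,1,\ldots$:

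1. At each state, choose an action $a_s$ maximizing $\mathscr T_{sa}(w^t)$ and a distribution $p_s$ minimizing $p^\top w^t$ over $\mathcal U_{s,a_s}$.
2. Solve $u_s^t=r_{s,a_s}+\gamma p_s^\top u^t$ for all $s$.
3. If $\mathscr T(u^t)=u^t$, return $u^t$ and a policy greedy at $u^t$. Otherwise, set $w^{t+1}=\mathscr T^{K_\gamma}(u^t)$.

**Theorem 7 (Complexity of the single-loop algorithm).** Suppose every cost matrix has a hub representation of size at most $M$. For every $\gamma\in[0,1)$, Algorithm 2 returns $v^\star$ and an optimal policy within $22AM+A+1$ iterations. Integer costs at most $2^B$, where $B\ge1$, give $O(A+SB)$ iterations.

At fixed discount, the algorithm is strongly polynomial for weighted $\ell_1$ and Wasserstein RMDPs, with respective arithmetic costs
$$
O\bigl(AS^4+A^2S^2\log(2+S)\bigr),\qquad
O\bigl(AS^5+A^2S^3\log(2+S)\bigr).
$$

*Proof.* **Iteration count.** Let $F_t=\|w^t-v^\star\|$ and $\Delta_{sa}=v_s^\star-\mathscr T_{sa}(v^\star)\ge0$. Greediness and the $\gamma$-Lipschitz property of the Bellman operators give $\Delta_{s,a_s}\le2F_t$.

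Adding a constant to an objective vector preserves its minimizers. We can therefore apply Lemma 3 to $\mathcal U_{s,a_s}$ with $v=v^\star$, $u=w^t+F_t\mathbf 1$, and $E=2F_t$. Let $g_t$ be the largest of the resulting numbers and the gaps $\Delta_{s,a_s}$. Then $g_t\le8F_t$, and
$$
\bigl|r_{s,a_s}+\gamma p_s^\top v^\star-v_s^\star\bigr|
=\bigl|\gamma\operatorname{gap}_{\mathcal U_{s,a_s}}(p_s;v^\star)-\Delta_{s,a_s}\bigr|\le5g_t.
$$
Thus $\|u^t-v^\star\|\le5g_t/(1-\gamma)$, and the algorithm stops if $g_t=0$. If it continues, then
$$
g_{t+1}\le8\gamma^{K_\gamma}\|u^t-v^\star\|\le g_t/2.
$$
Every $g_t$ belongs to one of the $A$ fixed sets supplied by Lemma 3 or equals some $\Delta_{sa}$. These numbers have at most $22AM+A$ scales, or $O(SB+A)$ scales for integer costs. Each scale occurs at most once.

**Arithmetic and encoding.** At fixed discount, an iteration costs $O(S^3+AS\log(2+S))$. Examples 1 and 2 give the stated totals. Each $u^t$ solves a system whose coefficients have polynomial bit length independently of earlier iterates. Only a constant number of Bellman updates separates consecutive systems. Fraction-free elimination therefore keeps all intermediate bit lengths polynomial. ∎

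With a bounded number of actions per state, these costs are $O(S^5)$ and $O(S^6)$. The corresponding bound of Zhong and Ye (2026) is $O(S^8)$ for both models.

## 6 Concluding remarks

At fixed discount, a transport ball with a hub representation of size $M$ contributes $O(M)$ iterations to policy evaluation, regardless of its number of vertices. These contributions can add up even when all balls share one cost matrix. This explains both the cubic Wasserstein bound and its separation from the quadratic weighted $\ell_1$ bound.

Our lower bounds concern the worst case within a class of cost matrices, and Theorem 1 shows that the cubic behavior requires integer costs of $\Omega(S^2)$ bits. We do not determine the optimal dependence on the discount or close the gaps for trees and planar graphs in Table 1. It would be interesting to know whether, for a shortest-path metric, $M$ can be replaced by the number of edges.

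### AI use statement

This paper was written by an AI system. Its proofs have not been independently verified.
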